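\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}

\title{\bf Critic-Only Integral Reinforcement Learning with Optimistic Weight Selection for Near-Optimal Discounted Tracking Without Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Critic-only integral reinforcement learning (IRL) addresses optimal tracking for nonlinear systems with unknown drift and bounded inputs. Its usual guarantee is uniform ultimate boundedness, and its recent fixed-time versions require informative data. This paper gives an on-policy update law that bounds the cost actually incurred along a single trajectory. No excitation condition, probing noise, state derivative or initial stabilizing controller is used. The cost is discounted at a rate $\gamma>0$, the state is measured exactly, and the input map and a bound on the weights are known. It is also assumed that either the state stays in a compact set under all inputs, or some unknown critic policy points inward, with a known margin, on a known boundary layer of the operating region. Let $\varepsilon$ be the smallest uniform Hamilton--Jacobi--Bellman residual among these critics. Without knowing $\varepsilon$, the law keeps the state in the region, and after a finite time its cost-to-go stays within $(2+\omega)e^{\gamma T}\varepsilon/\gamma$ of the optimum over trajectories in the region. Here $\omega\in(0,1]$ and the reinforcement interval $T>0$ are design parameters. If $\varepsilon=0$, the applied control is exactly optimal after a finite time. That time is not bounded uniformly, but the accumulated excess over the stated level has an explicit bound, of order $\exp(O(N\log N))$ for $N$ weights with the other constants fixed. Examples show that no weight tuning can improve the factor $2$, and that for $\varepsilon>0$ every deterministic controller has a worst-case transient exponential in $N$. The law requires a global minimization over the weights in each interval.
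\end{abstract}

\section{Introduction}

Optimal control of a continuous time nonlinear system leads to the Hamilton--Jacobi--Bellman (HJB) equation. Adaptive dynamic programming approximates its solution by a critic neural network (NN), and actuator limits are encoded in a nonquadratic input cost \cite{abu}. Integral reinforcement learning (IRL) eliminates the drift from the Bellman equation \cite{vrabie}. It applies to tracking through an augmented state and a discounted cost \cite{modares}.

These schemes start from an admissible policy. To avoid this, a stabilizing term was added to the critic update in \cite{dierks,liu}. Mishra and Ghosh \cite{mishra} combined that term with IRL and a variable learning rate. Their main theorem asserts uniform ultimate boundedness (UUB) of the state and the weight error, assuming that $\|z\|^2/2$ is a Lyapunov function of the optimal closed loop. It does not bound the incurred cost. Moreover, their law can stop at a nonzero tracking error even when the NN represents the value function exactly (Section~\ref{exA}).

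Stronger conclusions have been obtained from assumptions on the data. Experience replay uses a rank condition on stored samples \cite{replay}, and value iteration dispenses with the admissible policy under an excitation condition \cite{bian}. Recent critic-only IRL schemes reach a residual set in fixed time \cite{vudoan,vu}. They also need informative stored data. The scheme in \cite{vudoan}, which treats actuator constraints, uses a warm start, and its guarantees are conditional on the trajectory staying in the approximation region.

In discrete time, optimism can take the place of excitation. For episodic deterministic systems whose optimal $Q$-function belongs to a known class, Wen and Van Roy \cite{wen} bound the number of suboptimal episodes by the eluder dimension \cite{russo} of the class. They allow approximation error in the case of state aggregation. Du et al.\ \cite{duagn} allow general classes, provided the error is at most of the order of an action gap divided by the square root of that dimension. The tracking problem has neither resets nor an action gap, and its approximation error is unknown.

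This paper keeps the plant, the discounted cost, the critic and the control law of \cite{mishra}, and changes the update law. The results need $\gamma>0$, exact state measurements, a known input map, a known weight bound, and the containment conditions in Assumptions~\ref{as:region} and \ref{as:margin}. The contributions are the following.
\begin{itemize}
\item The state is proved to remain in the operating region. After a finite time, the cost-to-go exceeds the optimum in that region by at most $(2+\omega)e^{\gamma T}\varepsilon/\gamma$, where $\varepsilon$ is the unknown residual of the best admissible critic. No condition on the data and no smallness of $\varepsilon$ is needed. For $\varepsilon=0$ the control becomes exactly optimal.
\item Only finitely many intervals of data are ever stored. The accumulated excess over the above level is bounded explicitly, and the total time spent more than $\eta$ above it is polylogarithmic in $1/\eta$.
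\item The Lyapunov hypothesis of \cite{mishra} implies the containment conditions. Under it, the ultimate bound on the state tends to zero with the NN approximation error.
\item The factor $2$ is optimal for controllers of the critic form. For $\varepsilon>0$, a transient exponential in the number of weights is unavoidable for deterministic controllers.
\end{itemize}
Unlike the gradient laws above, the new law solves a generally nonconvex minimization problem in every interval. Unlike \cite{vudoan,vu}, it comes with no uniform settling time, and convergence of the weights is not claimed.

Several ingredients are borrowed. Biasing an estimate toward low optimal cost goes back to Kumar and Becker \cite{kumar}, and objectives that add a Bellman loss to a predicted value appear in \cite{mex}. The correction that evaluates other policies on recorded data is that of off-policy learning \cite{jiang}. Discarding controllers that contradict observations is the principle of unfalsified control \cite{safonov}. The main new step is to store an interval only when its error exceeds all stored errors of the same weight by the factor $1+\omega$, and to prove that this can happen only finitely often.

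Section~\ref{prelim} formulates the problem and the approximation. Section~\ref{main} gives the update law and its analysis. Section~\ref{res} treats three examples, and Section~\ref{concl} concludes.

\section{Optimal tracking problem and critic approximation}\label{prelim}

\subsection{Preliminaries}

Consider the plant $\dot x=f(x)+g(x)u$ with $x\in\Rr^n$ and $u\in\mathcal U=[-u_m,u_m]^m$, and a reference generated by $\dot x_d=H(x_d)$. With $e=x-x_d$ and $z=[e^T,x_d^T]^T$,
\begin{equation}\label{aug}
\dot z=F(z)+G(z)u,\qquad
F(z)=\begin{pmatrix}f(e+x_d)-H(x_d)\\ H(x_d)\end{pmatrix},\qquad
G(z)=\begin{pmatrix}g(e+x_d)\\0\end{pmatrix}.
\end{equation}
An input is a measurable function of time with values in $\mathcal U$.

\begin{assumption}\label{as:plant}
The maps $f,g,H$ are locally Lipschitz. The controller knows $g$ and measures $z$ exactly.
\end{assumption}

\begin{assumption}\label{as:region}
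There are a closed set $Z$ that is forward invariant under every input, a $C^1$ function $L$, and numbers $c_0<\bar c$, such that the operating region $\Omega=\{z\in Z:L(z)\le\bar c\}$ is compact. Also $z(0)\in Z$ and $L(z(0))\le c_0$. The controller knows $L,c_0,\bar c$, but need not know $Z$.
\end{assumption}

A typical choice is $Z=\Rr^n\times X_d$, where $X_d$ is a compact invariant set of the reference. If the state stays in a compact invariant set $Z$ under all inputs, one can take $L\equiv0$, $c_0=1$, $\bar c=2$, so that $\Omega=Z$.

Let $\gamma>0$, let $Q\ge0$ be continuous (for instance $Q=z^TQ_1z$), and let $R=\mathrm{diag}(R_1,\dots,R_m)$ be positive definite. The cost-to-go of a trajectory is
\begin{equation}\label{cost}
J(t)=\int_t^\infty e^{-\gamma(\tau-t)}[Q(z)+U(u)]\,d\tau,\qquad
U(u)=2u_m\sum_{i=1}^mR_i\int_0^{u_i}\tanh^{-1}(\nu/u_m)\,d\nu .
\end{equation}
The function $U$ is continuous and nonnegative on $\mathcal U$. The optimal cost $V^*(z)$ is the infimum of $J(0)$ over all inputs whose trajectory from $z$ stays in $\Omega$. It equals the unconstrained optimal cost if $\Omega=Z$, or if unconstrained optimal trajectories stay in $\Omega$.

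For $p\in\Rr^m$, the minimum of $U(u)+p^Tu$ over $\mathcal U$ is attained at $u_i=-u_m\tanh(p_i/(2u_mR_i))$. It equals $-h(p)$, where
\[
h(p)=2u_m^2\sum_{i=1}^mR_i\log\cosh\frac{p_i}{2u_mR_i}.
\]

\subsection{Approximation of the value function}

Let $\vartheta:\Rr^{2n}\to\Rr^N$ be a $C^1$ regressor with locally Lipschitz Jacobian $\nabla\vartheta$. For $w$ in the Euclidean ball $\cW=\{\|w\|\le W_M\}$, put $V_w=w^T\vartheta$ and $p_w=G^T\nabla\vartheta^Tw$. The policy and the HJB residual of this critic are
\begin{align}
u_w(z)&=-u_m\tanh\Big(\frac1{2u_m}R^{-1}p_w(z)\Big),\label{policy}\\
\delta(w,z)&=Q(z)+w^T[\nabla\vartheta(z)F(z)-\gamma\vartheta(z)]-h(p_w(z)).\label{resid}
\end{align}
Define $A_w(z,u)=U(u)+p_w(z)^Tu+h(p_w(z))$ and $\|v\|_R^2=v^TRv$. The Hessian of $U$ is at least $2R$, so
\begin{equation}\label{adv}
A_w(z,u)\ge\|u-u_w(z)\|_R^2,\qquad A_w(z,u_w(z))=0.
\end{equation}
Along any trajectory of \eqref{aug},
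\begin{equation}\label{diff}
Q+U(u)+\tfrac{d}{dt}V_w(z)-\gamma V_w(z)=\delta(w,z)+A_w(z,u).
\end{equation}
If the trajectory stays in $\Omega$, integration gives
\begin{equation}\label{verif}
J(t)=V_w(z(t))+\int_t^\infty e^{-\gamma(\tau-t)}[\delta(w,z)+A_w(z,u)]\,d\tau .
\end{equation}
No smoothness of $V^*$ is assumed.

\section{Integral reinforcement learning with optimistic weight selection}\label{main}

\subsection{Integral Bellman error}

Consider an interval $[t_k,t_{k+1}]$ on which the input $\hat u$ was applied. Write $z_k=z(t_k)$ and $\rho_k=e^{-\gamma(t_{k+1}-t_k)}$. For every $w$, define
\begin{equation}\label{Ek}
E_k(w)=\frac{\gamma}{1-\rho_k}\Big\{w^T[\rho_k\vartheta(z_{k+1})-\vartheta(z_k)]
+\int_{t_k}^{t_{k+1}}e^{-\gamma(\tau-t_k)}[Q-p_w^T\hat u-h(p_w)]\,d\tau\Big\}.
\end{equation}
This expression contains neither $F$ nor $\dot z$. When $\hat u=u_w$, the integrand in square brackets is $Q+U(\hat u)$, and the term in braces is the IRL error of \cite{modares,mishra}. By \eqref{diff},
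\begin{equation}\label{avg}
E_k(w)=\frac{\gamma}{1-\rho_k}\int_{t_k}^{t_{k+1}}e^{-\gamma(\tau-t_k)}\delta(w,z(\tau))\,d\tau .
\end{equation}
Thus $E_k(w)$ is an exact average of the HJB residual, whatever the length of the interval.

\subsection{Online update law}

Choose $T>0$ and $\omega\in(0,1]$, and let $\kappa>0$ be the margin in Assumption~\ref{as:margin} below. Put $\sigma=1+\omega$ and $c_j=\bar c-2^{-j}(\bar c-c_0)$. The controller maintains a candidate set $\mathcal S_k$, a stack $\mathcal H_k$ of indices, and a counter $j_k$. Initially $t_0=0$, $\mathcal S_0=\cW$, $\mathcal H_0=\emptyset$ and $j_0=0$. Let
\[
\mu_k(w)=\max_{i\in\mathcal H_k}|E_i(w)|,
\]
where an empty maximum is $0$. For $k=0,1,\dots$ the following steps are performed.
\begin{enumerate}
\item \emph{Selection.} Choose
\begin{equation}\label{law}
\hat W_k\in\operatorname*{arg\,min}_{w\in\mathcal S_k}\Big\{V_w(z_k)+\frac\sigma\gamma\mu_k(w)\Big\}.
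\end{equation}
\item \emph{Control.} Apply $\hat u=u_{\hat W_k}(z)$ on $[t_k,t_{k+1})$. Here $t_{k+1}$ is the earlier of $t_k+T$ and the first time at which $L(z)=c_{j_k+1}$.
\item \emph{Storage.} Add $k$ to the stack if and only if
\begin{equation}\label{store}
E_k(\hat W_k)>\sigma\mu_k(\hat W_k).
\end{equation}
\item \emph{Cut.} If $L(z_{k+1})=c_{j_k+1}$, set $j_{k+1}=j_k+1$ and
\begin{equation}\label{cut}
\mathcal S_{k+1}=\big\{w\in\mathcal S_k:\ \big[\nabla L^TG\,(u_w-u_{\hat W_k})\big](z_{k+1})\le-\kappa\big\}.
\end{equation}
Otherwise leave the candidate set and the counter unchanged.
\end{enumerate}
The steps have the following roles.
\begin{itemize}
\item The first term in \eqref{law} favors critics that predict a low cost. Either the prediction is met up to the penalty term, or some interval is stored or cut. This replaces excitation.
\item The test \eqref{store} compares a new error with old errors of the same weight. It has no absolute threshold, so the approximation error need not be known.
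\item The cut \eqref{cut} replaces the stabilizing term of \cite{dierks,liu,mishra}. Reaching a level for the first time reveals that $\dot L\ge0$, so the state need not be differentiated.
\end{itemize}

\subsection{Stability and optimality of the update law}

\begin{assumption}\label{as:margin}
The constants $W_M>0$ and $\kappa>0$ are known, and the set
\[
\cW_\kappa=\{w\in\cW:\ \nabla L^T(F+Gu_w)\le-\kappa\ \text{ at every } z\in\Omega \text{ with } L(z)\ge c_0\}
\]
is nonempty.
\end{assumption}

No element of $\cW_\kappa$ has to be known. The inequality is required only on a boundary layer, which may be arbitrarily thin. For the choice $L\equiv0$ above, the layer is empty and $\cW_\kappa=\cW$.

Fix any $W\in\cW_\kappa$, for instance one with the smallest residual, and put
\[
\varepsilon=\max_{z\in\Omega}|\delta(W,z)|,\qquad \Delta=(2+\omega)e^{\gamma T}\frac{\varepsilon}{\gamma}.
\]
The feedback $u_W$ leaves $\Omega$ invariant. Therefore \eqref{adv} and \eqref{verif} give
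\begin{equation}\label{sand}
|V^*(z)-V_W(z)|\le\varepsilon/\gamma,\qquad z\in\Omega .
\end{equation}
The performance along the learning trajectory is measured by
\[
D(t)=J(t)-V^*(z(t)),\qquad
P(t)=\int_t^\infty e^{-\gamma(\tau-t)}\|\hat u-u_W(z)\|_R^2\,d\tau,\qquad
\Gamma=\max\{D,P\}.
\]
Here $J(t)$ is the cost actually incurred, including the effect of all later weight changes.

The following constants are used only in the analysis. Let $G_i$ be the $i$th column of $G$, and let $b_i=\nabla\vartheta\,G_i/(2u_mR_i)$, so that $(u_w)_i=-u_m\tanh(b_i^Tw)$. With maxima over $z\in\Omega$, $w\in\cW$ and $i$, set
\begin{gather*}
\beta=\max\{1,\,W_M\max\|b_i\|\},\qquad B=\max\{2u_m^2\beta\operatorname{tr}R,\ \max|\delta|\},\\
b_\vartheta=\max\|\vartheta\|,\qquad b_L=\max\|G^T\nabla L\|_1,\qquad n_c=(1+2b_Lu_m\beta/\kappa)^N,\\
C_0=\frac{2B}\gamma\Big(\frac{80(N+1)^2\beta}{\omega}\Big)^{2N+3}+2n_c\Big(W_Mb_\vartheta+\frac B\gamma\Big).
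\end{gather*}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:plant}--\ref{as:margin} hold, and let \eqref{aug} be controlled by \eqref{law}--\eqref{cut}, with any choice of minimizers.
\begin{enumerate}
\item[(a)] The closed loop is defined for all $t\ge0$, with $z(t)\in\Omega$ and $\|\hat W_k\|\le W_M$. There are at most $n_c$ cuts, and only finitely many intervals are stored.
\item[(b)] There is a finite time $t^*$, depending on the trajectory but not on $W$, such that
\[
\Gamma(t)\le\Delta\qquad\text{for all }t\ge t^*.
\]
If $\varepsilon=0$, then $u_W$ is an optimal feedback, and $\hat u(t)=u_W(z(t))$ and $J(t)=V^*(z(t))$ for all $t\ge t^*$.
\item[(c)] For every initial state allowed by Assumption~\ref{as:region},
\[
\int_0^\infty(\Gamma(t)-\Delta)_+\,dt\le\frac{e^{\gamma T}}\gamma C_0 .
\]
For every $\eta>0$, the set $\{t:\Gamma(t)>\Delta+\eta\}$ has measure at most $C_1\log^{2N+3}(2+1/\eta)$. The constant $C_1$ depends only on $N,\beta,B,\omega,\gamma,T,n_c$ and $W_Mb_\vartheta$.
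\end{enumerate}
\end{theorem}

The proof uses two lemmas about the test \eqref{store}. Let $\mathcal E$ be the family of functions $E(w)=\int\delta(w,z)\,d\pi(z)$, where $\pi$ is a probability measure on $\Omega$. A sequence $(E_j,w_j)_{j\ge1}$ in $\mathcal E\times\cW$ is called a \emph{record sequence} if
\begin{equation}\label{record}
E_j(w_j)>\sigma\max_{i<j}|E_i(w_j)|\qquad\text{for every }j.
\end{equation}
Every subsequence of a record sequence is a record sequence.

Both lemmas use analyticity in the weights only. On the strip $|\mathrm{Im}\,\zeta|\le\pi/4$, the function $\log\cosh\zeta$ is holomorphic and its derivative satisfies $|\tanh\zeta|\le1$. Hence
\begin{equation}\label{strip}
|\log\cosh\zeta|\le|\zeta|\qquad\text{for }|\mathrm{Im}\,\zeta|\le\pi/4 .
\end{equation}

The first lemma relies on two classical facts. The ring of germs of holomorphic functions at a point of $\mathbb C^N$ is a Noetherian local ring \cite[Ch.~II]{gunning}. In such a ring, with maximal ideal $\mathfrak m$, every ideal satisfies $\mathcal I=\bigcap_{r\ge1}(\mathcal I+\mathfrak m^r)$, by Krull's intersection theorem \cite[Ch.~10]{atiyah}. The estimate \eqref{division} is a weak form of Cartan's division theorem with bounds, and a proof is included.

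\begin{lemma}\label{lem:finite}
Every record sequence is finite.
\end{lemma}

\begin{proof}
Suppose there is an infinite one. After passing to a subsequence, $w_j\to w_\infty\in\cW$. On the complex ball of radius $W_M/(2\beta)$ about $w_\infty$, one has $|\mathrm{Im}\,b_i^Tw|<1/2$ for all $z\in\Omega$. By \eqref{resid} and \eqref{strip}, the functions $E_j$ are holomorphic and uniformly bounded on this ball. By Montel's theorem, a further subsequence converges uniformly on the concentric open ball $\mathcal B$ of half the radius. Keep only this subsequence.

Let $\mathcal I$ be the ideal generated by the germs of the $E_j$ at $w_\infty$. It is generated by $E_1,\dots,E_l$ for some $l$. Put $\mu=\max_{i\le l}|E_i|$. Let $X$ be the space of bounded holomorphic functions on $\mathcal B$ whose germ lies in $\mathcal I$, with the supremum norm. Membership in $\mathcal I+\mathfrak m^r$ is a linear condition on the finitely many Taylor coefficients of order below $r$, so it is preserved by uniform limits. By Krull's theorem, $X$ is therefore a Banach space.

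For $q\in\mathbb N$, let $X_q$ consist of those $\phi\in X$ that satisfy $|\phi|\le q\mu$ at all points of $\mathcal B$ within distance $1/q$ of $w_\infty$. These sets are closed, convex and symmetric. They cover $X$, because each $\phi\in X$ is, near $w_\infty$, a combination of $E_1,\dots,E_l$ with holomorphic coefficients. By Baire's theorem some $X_q$ has an interior point, and so contains a ball about $0$. Hence there are a constant $C$ and a neighborhood $\mathcal B'$ of $w_\infty$ such that
\begin{equation}\label{division}
|\phi(w)|\le C\|\phi\|_\infty\,\mu(w)\qquad\text{for all }\phi\in X,\ w\in\mathcal B'.
\end{equation}
Apply this to $\phi=E_j-E_{j-1}$. For all large $j$ one has $j>l$, $w_j\in\mathcal B'$ and $C\|E_j-E_{j-1}\|_\infty\le\omega$. Then
\[
|E_j(w_j)|\le|E_{j-1}(w_j)|+\omega\mu(w_j)\le\sigma\max_{i<j}|E_i(w_j)|,
\]
which contradicts \eqref{record}.
\end{proof}

The second lemma is quantitative. It uses the determinant argument that bounds the eluder dimension of linear classes \cite{russo}. That argument needs a large ratio in \eqref{record}. The ratio $1+\omega$ is first amplified by taking powers, as in Alon's rank bound \cite{alon}.

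\begin{lemma}\label{lem:count}
For $0<\eta<B$, the number $M(\eta)$ of terms of a record sequence with $E_j(w_j)>\eta$ satisfies
\begin{equation}\label{count}
M(\eta)\le\Big(\frac{40(N+1)\beta\ell}{\omega}\Big)^{2N+2},\qquad \ell=\log\frac{50\beta B}{\omega\eta}.
\end{equation}
Consequently, $\sum_jE_j(w_j)\le B\,(80(N+1)^2\beta/\omega)^{2N+3}$.
\end{lemma}

\begin{proof}
Keep only the $M=M(\eta)$ terms in question, and assume $M\ge1$.

\emph{Polynomial approximation.} Suppose a function is holomorphic and bounded by $M_0$ inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. Bernstein's theorem states that its Chebyshev truncation of degree $d$ has error at most $2M_0\varrho^{-d}/(\varrho-1)$ on $[-1,1]$ \cite[Thm.~8.2]{trefethen}. Apply this to $\log\cosh(\beta\zeta)$ with $\varrho=e^{1/(2\beta)}$. Since $\beta\sinh(1/(2\beta))<\pi/4$ and $\cosh(1/(2\beta))<1.13$, inequality \eqref{strip} allows $M_0=1.13\beta$. The error is then at most $5\beta^2e^{-d/(2\beta)}$.

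Take $d=\lceil2\beta\ell\rceil$. Substituting the truncation into \eqref{resid} and averaging gives real polynomials $\psi_j$ in $w$, of degree at most $d$, with
\[
\max_{\cW}|E_j-\psi_j|\le5\beta Be^{-d/(2\beta)}\le\omega\eta/10 .
\]
Use $E_j(w_j)>\eta$ and $1/\sigma\le1-\omega/2$. For $i<j$,
\[
\psi_j(w_j)\ge(1-0.1\omega)E_j(w_j),\qquad
|\psi_i(w_j)|\le(1-0.4\omega)E_j(w_j)\le e^{-\omega/4}\psi_j(w_j).
\]

\emph{Amplification.} Put $q=\lceil(2/\omega)\log(2M)\rceil$, $\varphi_j=(\psi_j/(2B))^q$ and $\alpha=(\eta/(3B))^q$. Then $|\varphi_j|\le1$ on $\cW$, and
\begin{equation}\label{amp}
\varphi_j(w_j)\ge\alpha,\qquad \varphi_i(w_j)^2\le\frac{\varphi_j(w_j)^2}{2M}\quad(i<j).
\end{equation}

\emph{Determinant bound.} Let $\chi=qd+1$. The polynomials of degree at most $qd$, with the supremum norm on $\cW$, form a space of dimension $K\le\chi^N$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. Let $x_j$ be the coordinate vector of $\varphi_j$, and let $y_j$ be the vector of values of the basis at $w_j$. Both lie in $[-1,1]^K$, and $x_i^Ty_j=\varphi_i(w_j)$.

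Set $\lambda=\alpha^2/(2K)$ and $\Sigma_j=\lambda I+\sum_{i<j}x_ix_i^T$. By \eqref{amp} and the Cauchy--Schwarz inequality,
\[
0<y_j^T\Sigma_jy_j\le\varphi_j(w_j)^2\le(x_j^T\Sigma_j^{-1}x_j)(y_j^T\Sigma_jy_j).
\]
So $x_j^T\Sigma_j^{-1}x_j\ge1$, and $\det\Sigma_{j+1}\ge2\det\Sigma_j$. On the other hand, the trace bound gives $\det\Sigma_{M+1}\le(\lambda+M)^K$. Therefore $2^M\le(3MK/\alpha^2)^K$, and
\[
M\log2\le\chi^N\big[\log(3M)+N\log\chi+2q\log(3B/\eta)\big]\le(N+2)\chi^{N+1}.
\]
The last step uses $\log(3M)\le q$ and $2\log(3B/\eta)\le d$.

Since $N+2\le3^N$, the number $\xi=(2M)^{1/(N+1)}$ is at most $3\chi$. Also $d\le3\beta\ell$ and $q\le(4/\omega)\log(2M)$, so $\chi\le13\beta\ell\log(2M)/\omega$. Thus $\xi\le39(N+1)\beta\ell\,\omega^{-1}\log\xi$. The inequality $\log\xi\le\sqrt\xi$ now gives \eqref{count}.

For the full sequence, $\sum_jE_j(w_j)=\int_0^BM(\eta)\,d\eta$. The last claim follows from
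\[
\int_0^B\ell^{2N+2}\,d\eta\le\frac{50\beta B}{\omega}(2N+2)!\le\frac{50\beta B}{\omega}(2N+2)^{2N+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Containment.} Suppose that $\mathcal S_k$ is compact and contains $\cW_\kappa$, and that $z_k\in Z$ with $L(z_k)<c_{j_k+1}$. This is true for $k=0$. The minimum in \eqref{law} is then attained. The closed-loop vector field is locally Lipschitz, and $L\le c_{j_k+1}<\bar c$ until the interval ends. So the solution exists on the whole interval, stays in $\Omega$, and $t_{k+1}>t_k$.

If the interval ends with a cut, the left derivative of $L(z(t))$ at $t_{k+1}$ is nonnegative. That is, $\nabla L^T(F+Gu_{\hat W_k})\ge0$ at $z_{k+1}$. Subtracting this from the inequality that defines $\cW_\kappa$ shows $\cW_\kappa\subseteq\mathcal S_{k+1}$. The induction hypothesis therefore holds at $k+1$, with or without a cut.

Since $\tanh$ is $1$-Lipschitz, every $w$ that survives \eqref{cut} satisfies
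\[
\kappa\le b_Lu_m\beta\,\|w-\hat W_k\|/W_M .
\]
If $b_L=0$, no cut can occur. Otherwise the weights in use at different cuts are at least $\kappa W_M/(b_Lu_m\beta)$ apart, and comparing volumes bounds their number by $n_c$. Every other interval has length $T$, so $t_k\to\infty$.

By \eqref{avg} and \eqref{store}, the stored pairs $(E_k,\hat W_k)$ form a record sequence. It is finite by Lemma~\ref{lem:finite}. This proves (a).

\emph{One-step inequality.} Let $\Phi_k$ be the minimum value in \eqref{law}, and let
\[
I_k=\int_{t_k}^{t_{k+1}}e^{-\gamma(\tau-t_k)}[Q+U(\hat u)]\,d\tau .
\]
With $w=\hat W_k$, equation \eqref{Ek} gives
\begin{equation}\label{step}
I_k+\rho_k\Phi_{k+1}-\Phi_k=\rho_k[\Phi_{k+1}-V_w(z_{k+1})]+\frac{(1-\rho_k)E_k(w)-\sigma\mu_k(w)}\gamma .
\end{equation}
An upper bound $r_k\ge0$ for this quantity is found in three cases.

\textbf{Case (i):} no cut, and $k$ is not stored.
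Here $w\in\mathcal S_{k+1}$ and $\mu_{k+1}=\mu_k$, so $\Phi_{k+1}-V_w(z_{k+1})\le\sigma\mu_k(w)/\gamma$. Hence \eqref{step} is at most $(1-\rho_k)[E_k(w)-\sigma\mu_k(w)]/\gamma\le0$. Take $r_k=0$.

\textbf{Case (ii):} no cut, and $k$ is stored.
Here $w\in\mathcal S_{k+1}$ and $\mu_{k+1}(w)=E_k(w)>0$. Hence \eqref{step} is at most $(\rho_k\sigma+1-\rho_k)E_k(w)/\gamma$. Take $r_k=2E_k(w)/\gamma$.

\textbf{Case (iii):} a cut occurs.
Here $\Phi_{k+1}-V_w(z_{k+1})\le2W_Mb_\vartheta+2B/\gamma$ and $E_k(w)\le B$. Take $r_k=2W_Mb_\vartheta+2B/\gamma$.

By (a), only finitely many $r_k$ are nonzero. By Lemma~\ref{lem:count}, $\sum_kr_k\le C_0$.

\emph{Cost bound.} One has $J(t_k)=I_k+\rho_kJ(t_{k+1})$, the sequences $J(t_k)$ and $\Phi_k$ are bounded, and $t_k\to\infty$. Iterating the one-step inequality gives
\[
J(t_k)\le\Phi_k+\sum_{j\ge k}e^{-\gamma(t_j-t_k)}r_j .
\]
Moreover $W\in\mathcal S_k$, and $\mu_k(W)\le\varepsilon$ by \eqref{avg}. Thus $\Phi_k\le V_W(z_k)+\sigma\varepsilon/\gamma$.

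By \eqref{sand}, $D(t_k)$ is at most $J(t_k)-V_W(z_k)+\varepsilon/\gamma$. By \eqref{adv} and \eqref{verif}, so is $P(t_k)$. Therefore
\[
\Gamma(t_k)\le(2+\omega)\frac\varepsilon\gamma+\sum_{j\ge k}e^{-\gamma(t_j-t_k)}r_j .
\]
The function $e^{-\gamma t}P(t)$ is nonincreasing. The same holds for $e^{-\gamma t}D(t)$, because concatenation of inputs gives, for $s\le t$,
\[
V^*(z(s))\le\int_s^te^{-\gamma(\tau-s)}[Q+U(\hat u)]\,d\tau+e^{-\gamma(t-s)}V^*(z(t)).
\]
Hence $\Gamma$ is measurable and $\Gamma(t)\le e^{\gamma(t-t_k)}\Gamma(t_k)$ on $[t_k,t_{k+1})$. It follows that
\begin{equation}\label{master}
\Gamma(t)\le\Delta+\sum_{j:\,t_{j+1}>t}e^{-\gamma(t_j-t)}r_j\qquad\text{for all }t\ge0 .
\end{equation}

Let $t^*$ be the end of the last interval that is stored or cut, or $0$ if there is none. The sum in \eqref{master} vanishes for $t\ge t^*$. If $\varepsilon=0$, then $u_W$ is optimal by \eqref{verif} and \eqref{sand}. In that case $D=P=0$ on $[t^*,\infty)$, and right continuity gives $\hat u=u_W(z)$ there. This proves (b).

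\emph{Transient.} The integral in $t$ of the $j$th term of \eqref{master} is at most $e^{\gamma T}r_j/\gamma$. This gives the first claim of (c).

For the second claim, put
\[
\eta'=\tfrac12\eta\,e^{-\gamma T}(1-e^{-\gamma T}),\qquad T_\eta=\gamma^{-1}\log(1+2C_0/\eta).
\]
Call $j$ exceptional if interval $j$ ends with a cut or $r_j>\eta'$. There are at most $n_c+M(\gamma\eta'/2)$ such indices, where $M$ is zero for arguments at least $B$. All other intervals have length $T$, so they contribute at most $\eta'e^{\gamma T}/(1-e^{-\gamma T})=\eta/2$ to \eqref{master}. The exceptional ones contribute at most $C_0e^{-\gamma T_\eta}\le\eta/2$, unless one of them starts in $(t-T,t+T_\eta)$. The set in (c) therefore has measure at most $[n_c+M(\gamma\eta'/2)](T+T_\eta)$, and \eqref{count} completes the proof.
\end{proof}

Exact minimization in \eqref{law} was used only in the comparisons with $W$ and with the previous weight. Suppose instead that each $\hat W_k\in\mathcal S_k$ attains the minimum up to an error $\epsilon_0$, and is no worse than $\hat W_{k-1}$ whenever that weight belongs to $\mathcal S_k$. The same proof then gives (a) and the inequalities in (b) and (c), with $\Delta+e^{\gamma T}\epsilon_0$ in place of $\Delta$.

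A discounted optimal policy need not be stabilizing, so convergence of the tracking error requires a property of the ideal closed loop. The next result transfers such a property to the learning system. Its Lyapunov function need not be known to the controller.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, suppose a $C^1$ function $Y\ge0$ satisfies, on $\Omega$,
\[
\nabla Y^T(F+Gu_W)\le-2a_1Y+a_0,\qquad \|R^{-1/2}G^T\nabla Y\|^2\le4a_2Y,
\]
with $a_1>0$ and $a_0,a_2\ge0$. Then
\[
\limsup_{t\to\infty}Y(z(t))\le\frac{a_0}{a_1}+\frac{a_2(a_1+\gamma)}{a_1^2}\Delta .
\]
If $a_0=\varepsilon=0$, then $Y(z(t))$ tends to zero exponentially.
\end{corollary}

\begin{proof}
Let $v=\|\hat u-u_W(z)\|_R$. Young's inequality gives $\dot Y\le-a_1Y+a_0+(a_2/a_1)v^2$. Also $\dot P=\gamma P-v^2$. For almost every $t\ge t^*$, the function $\bar Y=Y+(a_2/a_1)P\ge Y$ therefore satisfies
\[
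\dot{\bar Y}\le-a_1\bar Y+a_0+(a_2/a_1)(a_1+\gamma)\Delta .
\]
Both claims follow by comparison.
\end{proof}

Now consider the hypotheses of \cite{mishra}, with $\gamma>0$ and $W_M$ known. There the HJB solution is $W^T\vartheta+\epsilon$, with $\|W\|\le W_M$, $|\epsilon|\le b_\epsilon$ and $\|\nabla\epsilon\|\le b_{\epsilon z}$. Also $\|G\|\le g_M$, and the optimal feedback $u^*$ satisfies $z^T(F+Gu^*)\le-\lambda\|z\|^2$ for all $z$, with $\lambda>0$. For every input this implies
\[
z^T\dot z\le-\lambda\|z\|(\|z\|-\bar z),\qquad \bar z=2\sqrt m\,g_Mu_m/\lambda .
\]
So the state is UUB, with any radius larger than $\bar z$, under any update law. The radius obtained in Case (ii) of the proof in \cite{mishra} is at least $\bar z$.

Take $L\equiv0$, and let $Z$ be the closed ball of radius $\max\{\bar z,\|z(0)\|\}$. Then Assumptions \ref{as:region} and \ref{as:margin} hold. Write $R_0=\min_iR_i$. Subtracting the HJB equation from \eqref{resid}, and comparing the two policies, gives
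\[
\varepsilon\le\gamma b_\epsilon+b_{\epsilon z}\max_{Z\times\mathcal U}\|F+Gu\|,\qquad
\|u_W-u^*\|\le\frac{g_Mb_{\epsilon z}}{2R_0}.
\]
Corollary~\ref{cor} applies with $Y=\|z\|^2/2$, $a_1=\lambda/2$, $a_2=g_M^2/(2R_0)$ and $a_0=g_M^4b_{\epsilon z}^2/(8\lambda R_0^2)$. It yields
\[
\limsup_{t\to\infty}\|z(t)\|^2\le\frac{g_M^4b_{\epsilon z}^2}{2\lambda^2R_0^2}+\frac{2g_M^2(\lambda+2\gamma)}{\lambda^2R_0}\Delta .
\]
Thus the state is still UUB and $\|W-\hat W_k\|\le2W_M$. In addition, the ultimate bound on the state tends to zero with $b_\epsilon$ and $b_{\epsilon z}$.

\section{Examples and sharpness}\label{res}

The examples are worked out analytically. In all of them $H=0$ and $x_d=0$, so $e=x$, and the coordinate $x_d$ is suppressed.

\subsection{Comparison with variable gain gradient descent}\label{exA}

Let $\dot e=f(e)+u$, where $f(e)=-e+(\log\cosh e)/e$ and $f(0)=0$. Take $Q=3e^2$, $R=u_m=\gamma=1$, $\vartheta=[e^2,e^4]^T$ and $W_M\ge1$. Then $\delta(W,\cdot)=0$ for $W=[1,0]^T$. Since $ef(e)\le-e^2/2$, the set $Z=[-2,2]$ is invariant under all inputs. By Theorem~\ref{thm}, from any initial state in $Z$ the new law applies exactly $\hat u=-\tanh e$ after a finite time. The error then tends to zero exponentially.

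For the law of \cite{mishra}, let $\bar u=-f(1)\in(0,1)$, and let $w$ solve
\[
w_1+w_2=3+U(\bar u),\qquad w_1+2w_2=-\tanh^{-1}\bar u .
\]
With this weight, $e=1$ is an equilibrium at which both the IRL error and $z^T\dot z$ vanish. Every term of that law contains a positive power of the modulus of one of these two quantities. Without added dither, which its theorem does not assume, the law therefore admits the solution $e\equiv1$, $\hat W\equiv w$ for every choice of gains.

\subsection{Sharpness of the ultimate bound}

\begin{proposition}
For every $K<2$ there is a problem satisfying Assumptions \ref{as:plant}--\ref{as:margin}, with $\varepsilon>0$, in which every controller of the form $\hat u=u_{\hat W(t)}(z)$ has $D(t)>K\varepsilon/\gamma$ for all $t$.
\end{proposition}

\begin{proof}
Take $\dot e=1-e+gu$ with a constant $g\ge3$, and $e(0)=1$. Let $Q=L=e^2$, $R=u_m=1$, $\vartheta\equiv1$, $Z=\Rr$ and $1<c_0<\bar c$. Every critic policy is zero, so Assumption~\ref{as:margin} holds with $\kappa=2(c_0-\sqrt{c_0})$. The weight $W=W_M=\bar c/(2\gamma)$ has $\varepsilon=\bar c/2$. Any weight trajectory gives $e\equiv1$ and $J\equiv1/\gamma$.

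The feedback $u=-(1+\sqrt g\,e)/g$ gives $\dot e=-(1+\sqrt g)e$, with $|u|\le(1+\sqrt g)/g\le1$. So $V^*(1)\to0$ as $g\to\infty$, and $\gamma D/\varepsilon\to2/\bar c$. It remains to take $\bar c$ close to $1$ and $g$ large.
\end{proof}

The factor $(2+\omega)e^{\gamma T}$ in Theorem~\ref{thm} can be made arbitrarily close to this limit.

\subsection{Necessity of an exponential transient}

The next construction hides a favorable direction in a high-dimensional sphere. This follows the idea of the discrete time lower bounds for misspecified features in \cite{dugood,lattimore}.

\begin{proposition}\label{prop:exp}
Let $0<a\le1/6$, $m\ge16/a^2$ and $N=m+2$. There is a family of problems that differ only in the drift and satisfy Assumptions \ref{as:plant}--\ref{as:margin}, with $\gamma=1$, $W_M=3$ and $\varepsilon\le3a^2$, that has the following property. Every deterministic causal controller has, on some member of the family,
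\[
D(t)\ge\tfrac12\quad\text{for }0\le t\le\bar t-1,\qquad \bar t=\frac{a^4e^{ma^2/8}}{20\sqrt m}.
\]
\end{proposition}

\begin{proof}
Let $x=(y,s)\in\Rr^m\times\Rr$, $R=I$, $u_m=1/a$ and $Q=\|y\|^2+s^2$. For a unit vector $v$, consider
\[
\dot y=\frac2{a^2}(I-yy^T)u,\qquad \dot s=\phi_v(y)+s-s^2,\qquad \phi_v(y)=2-\big((v^Ty)^2-a^2\big)_+ .
\]
On the unit sphere $1\le\phi_v\le2$. The set $Z=\{\|y\|=1,\ 1\le s\le2\}$ is invariant under all inputs. Take $L\equiv0$, and fix one initial state in $Z$.

Let $\vartheta=[1,s,a^2y^T]^T$ and $W=[2,1,-v^T]^T$. Then $p_W=-2(I-yy^T)v$ and $\|p_W\|^2/4=1-(v^Ty)^2$. Substitution in \eqref{resid} gives
\[
\delta(W,z)=\min\{(v^Ty)^2,a^2\}+a^2v^Ty+\big[\tfrac14\|p_W\|^2-h(p_W)\big].
\]
For real $\zeta$ one has $0\le\zeta^2/2-\log\cosh\zeta\le\zeta^4/12$, so the last bracket lies in $[0,a^2/6]$. Hence $\varepsilon\le3a^2$, and $V^*\le2+s+4a^2$ by \eqref{sand}.

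Run the controller on the plant in which $\phi_v$ is replaced by $2$, and let $y^0(t)$ be the resulting path. Its speed is at most $2\sqrt m/a^3$. On $[0,\bar t]$ it therefore stays within $a/2$ of a set of at most $1+4\sqrt m\,\bar t/a^4$ unit vectors.

Draw $v$ uniformly from $\{\pm m^{-1/2}\}^m$. For each unit vector $y$, Hoeffding's inequality gives $\Pr(|v^Ty|>a/2)\le2e^{-ma^2/8}$. The union bound over the above set is at most $2e^{-2}+2/5<1$. So some $v$ satisfies $|v^Ty^0(t)|\le a$ throughout $[0,\bar t]$. By causality, the plant with this $v$ follows the same trajectory until time $\bar t$, and $\phi_v=2$ along it.

Finally, $s^2=\phi_v+s-\dot s$. For $t\le\bar t-1$ this gives
\[
J(t)=1+s(t)+\int_t^\infty e^{-(\tau-t)}[\phi_v+U]\,d\tau\ge3+s(t)-e^{-1}.
\]
Thus $D(t)\ge1-e^{-1}-4a^2>1/2$.
\end{proof}

Given any $K>0$, fix $a$ with $3Ka^2\le1/4$. Proposition~\ref{prop:exp} then shows that, for large $N$, the worst-case value of $\int_0^\infty(D-K\varepsilon/\gamma)_+\,dt$ is at least $e^{cN}$, for some $c>0$. In this family $\beta=1$, $n_c=1$, $b_\vartheta\le\sqrt6$ and $B=O(N)$. So the bound in Theorem~\ref{thm}(c) is $\exp(O(N\log N))$, and its exponent has the optimal order up to the factor $\log N$. No such lower bound is claimed for $\varepsilon=0$.

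\section{Conclusion}\label{concl}

A critic-only IRL law has been given for discounted optimal tracking with unknown drift and bounded inputs. Under Assumptions \ref{as:plant}--\ref{as:margin}, and with no excitation, it keeps the state in the operating region and stores finitely many intervals. After a finite time its cost-to-go is within $(2+\omega)e^{\gamma T}\varepsilon/\gamma$ of the optimum in that region, and its control is exactly optimal when $\varepsilon=0$. The factor $2$ cannot be improved by weight tuning, and for $\varepsilon>0$ no deterministic controller avoids a worst-case exponential transient. The law depends on global minimization over the weights. Undiscounted costs, measurement noise, and classes of plants for which this minimization is tractable are not treated here.

\end{document}
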